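# A Short Proof of the Guarantees for Common Hub Detection in Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Common hubs are variables that are strongly connected in each of several Gaussian graphical models. Sánchez Gómez, Mo, Zhao and Liu (2026) detect them through a minimax eigenspace. They prove a convergence rate for this eigenspace and deduce that their method makes no false inclusions with high probability. In this paper, we prove both theorems from two short lemmas. The key observation is that the sum of two of the covariance matrices has an eigengap, which forces all subspaces with a small objective value to be close to one another. The guarantee on false inclusions then needs no eigenspace convergence at all, and follows from the Cauchy–Schwarz inequality. The argument also removes one term from the rate, lowers the admissible threshold to at most the square of its previous order, and covers every polynomial separation rate allowed by the model.

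## 1. Introduction

A Gaussian graphical model (GGM) records conditional dependence through the nonzero entries of a precision matrix (Lauritzen, 1996). Its hubs are the variables whose connections are much stronger than those of the others. For one population, hubs have been sought by screening (Hero & Rajaratnam, 2012), by penalized likelihood (Tan et al., 2014; McGillivray et al., 2020), and through the leading eigenvectors of the precision matrix (Sánchez Gómez et al., 2025).

For several populations, Sánchez Gómez et al. (2026), henceforth SMZL, introduced the method of *Joint Inverse Components for Hub Detection* (JIC-HD). It finds the subspace whose largest variance across the populations is smallest, and reports the coordinates on which that subspace concentrates. Their Theorem 1 gives a convergence rate for the subspace, and their Theorem 2 excludes false inclusions.

The proof in SMZL, which is the only one we know, passes through five propositions and seven lemmas. It replaces nearly orthogonal frames by exactly orthogonal ones, bounds the objective from below by a case analysis, and locates the population minimizer. It then recenters the lower bound at that minimizer and applies an M-estimation argument. The second theorem also imports the main structural theorem of Sánchez Gómez et al. (2025).

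Related minimax problems arise in fair and robust PCA (Samadi et al., 2018; Wang et al., 2025). There, Fries et al. (2026) prove consistency, and Xu et al. (2026) obtain rates by assuming an eigengap for optimally weighted mixtures of the covariances. Both analyses concern a unique population solution, which need not exist in the present setting.

Our contribution has two parts. First, we prove the convergence rate without studying the objective near its minimizer. One global inequality, obtained from the sum of two covariance matrices, replaces the frame construction, the case analysis, the localization and the recentering. Second, we prove the guarantee on false inclusions directly, using neither the convergence rate nor the single-graph theory. The proofs use only elementary linear algebra and a union bound. We also make explicit a choice of constants that the original Theorem 1 requires.

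Several ingredients have earlier sources. Sums of projections are used to separate joint from individual directions in the AJIVE method (Feng et al., 2018; Yang & Ma, 2025). Converting an eigengap into a trace bound on subspace distance is the idea of the curvature lemma of Vu & Lei (2013). Our Lemma 1 uses the same test frame and uniform deviation bound as Lemmas 1, 5 and 6 of SMZL. Everything we need from these ideas is proved here.

Section 2 sets up the model, and Section 3 recalls the estimator. The theorems are stated in Section 4. Section 5 gives two examples showing their limits, and Section 6 concludes. The complete proofs are in Appendix A.

## 2. Common Hubs in Gaussian Graphical Models

We start with notation. Write $[K]=\{1,\dots,K\}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A\preceq B$ means that $B-A$ is positive semidefinite. The relation $a_p\lesssim b_p$ means that $a_p\le Cb_p$ for a constant $C$ and all large $p$, and $a_p\sim b_p$ means that this holds in both directions. A *universal* constant depends only on the constants implicit in the assumptions.

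An *$s$-frame* is a matrix $V\in\mathbb R^{p\times s}$ with $V^\top V=I_s$. The chordal distance between two $s$-frames is $d_F(V,U)=\|VV^\top-UU^\top\|_F$. It obeys the triangle inequality, and expanding the square gives

$$
d_F^2(V,U)=2\operatorname{tr}\!\big(V^\top(I-UU^\top)V\big)\le 2s. \tag{1}
$$

Throughout, population $k\in[K]$ has distribution $N_p(0,\Sigma^{(k)})$, with positive definite precision matrix $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$.

### 2.1. Motivation

Take $\Sigma^{(1)}=\operatorname{diag}(a,a,1)$ and $\Sigma^{(2)}=\operatorname{diag}(a,1,a)$ with $a$ small. Variable 1 is a hub of both populations, while variables 2 and 3 are each a hub of only one. Neither matrix singles out the first coordinate vector $e_1$, but their sum $\operatorname{diag}(2a,1+a,1+a)$ does. If a unit vector $v$ has variance at most $b$ in both populations, adding the two inequalities gives $v_2^2+v_3^2\le 2b$.

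Thus every direction of small variance is near $\pm e_1$, whether or not it minimizes anything. The general proof follows this calculation.

### 2.2. Hubs and Minimax Eigenspaces

The definitions and the four assumptions below are those of SMZL. The separation rate of a set $\mathcal H^k\subset[p]$ in population $k$ compares columns of the precision matrix:

$$
\tau_p^{(k)}=\frac{\min_{h\in\mathcal H^k}\|\Theta^{(k)}_{\cdot h}\|_2^2}{\max_{i\notin\mathcal H^k}\|\Theta^{(k)}_{\cdot i}\|_2^2}.
$$

The set is a *hub set* if this ratio diverges and its own columns have norms of the same order.

**Assumption 1.** *Each $\Theta^{(k)}$ has a hub set $\mathcal H^k$ with $\tau_p^{(k)}\gtrsim p^\beta$, where $\beta\in(0,1]$. The common hub set $\mathcal J=\bigcap_k\mathcal H^k$ is nonempty.*

**Definition 1** (Minimax Eigenspace). For an $s$-frame $V$, put

$$
F(V)=\max_{k\in[K]}\operatorname{tr}(V^\top\Sigma^{(k)}V).
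$$

A *minimax eigenspace* is the span of any $s$-frame $V_s^\#$ that minimizes $F$.

## 3. Methodology

Let $\widehat\Sigma^{(k)}$ be an estimator of $\Sigma^{(k)}$ based on $n$ observations. JIC-HD takes an $s$-frame $\widehat V_s^\#$ that minimizes

$$
\widehat F(V)=\max_{k\in[K]}\operatorname{tr}(V^\top\widehat\Sigma^{(k)}V).
$$

The influence measures and the estimated set of common hubs at threshold $\kappa$ are

$$
\widehat\omega(i)=\big[\widehat V_s^\#(\widehat V_s^\#)^\top\big]_{ii},
\qquad
\widehat{\mathcal J}(\kappa)=\{i:\widehat\omega(i)\ge\kappa\}.
$$

As in the theorems of SMZL, $s$ is the dimension in Assumption 3 below. Our bounds hold simultaneously for all choices of the minimizers.

## 4. Theoretical Properties

The next two assumptions describe the spectra of the populations.

**Assumption 2** (Spike Magnitudes). *There are sequences $a_p,A_p$ with $A_p/a_p\sim p^{\beta/2}$, and bounded integers $S_k$, such that the $S_k$ largest eigenvalues of $\Theta^{(k)}$ are $\sim 1/a_p$ and the others are $\sim 1/A_p$.*

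**Assumption 3** (Eigenspace Decomposability). *For some $1\le s\le|\mathcal J|$, the leading $S_k$-dimensional eigenspace of each $\Theta^{(k)}$ has an orthonormal basis $[V_{J,k},V_{I,k}]$, where $V_{J,k}$ has $s$ columns and $V_{I,k}$ may be empty. These bases satisfy the following conditions.*

- *A3-1. For all $k,\ell$, we have $d_F(V_{J,k},V_{J,\ell})\lesssim p^{-\beta/4}$.*
- *A3-2. For each $k$ there is an $\ell$ with $\|V_{I,k}^\top V_{I,\ell}\|_F\lesssim\varepsilon_p$, where $\varepsilon_p\downarrow0$.*

The last assumption is the only probabilistic input.

**Assumption 4** (Covariance Estimation Guarantee). *There are universal constants $c_1,c_2,c_3>0$ and a rate $\mathcal E=\mathcal E(n,p)$ such that, for all $k\in[K]$ and $u>0$,*

$$
\mathbb P\Big\{\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_2>c_1\|\Sigma^{(k)}\|_2(\mathcal E+u)\Big\}\le c_2e^{-c_3n\min\{u,u^2\}}.
$$

We first state the convergence rate, which is Theorem 1 of SMZL together with a small improvement.

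**Theorem 1.** *Under Assumptions 1–4, the constants of Assumption 4 and a universal $c_4>0$ can be chosen so that, for every $t>0$,*

$$
d_F(\widehat V_s^\#,V_s^\#)\le c_4\max\big\{\varepsilon_p,\;p^{-\beta/4},\;\sqrt{c_1\mathcal E}\big\}+t \tag{2}
$$

*with probability at least $1-Kc_2\exp\{-c_3n\min\{t^2/c_1,t^4/c_1^2\}\}$. For all sufficiently large $p$, the term $\varepsilon_p$ can be deleted.*

The choice of constants deserves a comment. Assumption 4 asserts only that some constants exist, and it remains true when $c_1$ is increased. Given any valid triple, we keep $c_2,c_3$ and multiply $c_1$ by a universal factor. Equivalently, one may keep all three and put a universal factor in front of $t$ in (2).

The original theorem must be read in the same way, because Example 2 shows that it is false for an arbitrarily prescribed triple. In SMZL, this issue appears as the requirement $c_6^*>2s$ in their Lemma 4, which concerns a growth constant that cannot be increased at will.

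We next state the guarantee for hub detection. It holds for every valid triple $c_1,c_2,c_3$.

**Theorem 2.** *Under Assumptions 1–4, let $m=\max\{p^{-\beta/4},\sqrt{c_1\mathcal E}\}$. There is a universal $c_5>0$ such that, for every $\kappa\ge c_5\min\{m,m^2\}$,*

$$
\mathbb P\big\{\widehat{\mathcal J}(\kappa)\subseteq\mathcal J\big\}\ge1-Kc_2e^{-c_3n\min\{\mathcal E,\mathcal E^2\}}.
$$

Theorem 2 of SMZL is the special case in which $\beta>1/2$ and $\kappa\ge c_5\max\{\varepsilon_p,m\}$. The present version allows every $\beta\in(0,1]$ and thresholds as small as a constant times $p^{-\beta/2}+\mathcal E$. Its proof does not use A3-2.

## 5. Examples

In both examples, $K=2$, $s=1$, $V_{J,1}=V_{J,2}=e_1$, $\varepsilon_p=1/p$, and $p$ is large. We write $\delta=p^{-\beta/4}$. Assumptions 1–3 can be read off from the diagonal entries. The proofs do not depend on this section.

**Example 1** (The Orders Are Attained). Let

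$$
\Sigma^{(1)}=\operatorname{diag}(2\delta^2,2\delta^2,1,\dots,1),\qquad
\Sigma^{(2)}=\operatorname{diag}(\delta^2,1,\dots,1).
$$

Then $\mathcal J=\{1\}$, and $e_1$ minimizes $F$. For $\mathcal E\in[0,1/2]$, the estimators $\widehat\Sigma^{(1)}=\Sigma^{(1)}+\mathcal EI$ and $\widehat\Sigma^{(2)}=\Sigma^{(2)}$ satisfy Assumption 4.

Put $b=\delta^2+\mathcal E$. The first population forces $\widehat F\ge2\delta^2+\mathcal E$, and $v=\sqrt{1-b}\,e_1+\sqrt b\,e_2$ attains this value. For this minimizer, $d_F(v,e_1)=\sqrt{2b}$ and $\widehat\omega(2)=b$. Hence neither the order $m$ in Theorem 1 nor the order $m^2$ in Theorem 2 can be lowered for arbitrary minimizers. The case $\mathcal E=0$ shows that the minimax eigenspace need not be unique.

**Example 2** (The Constants Must Be Chosen). Let both covariance matrices equal $\operatorname{diag}(\delta^2,1,\dots,1)$. Suppose both estimators equal $\operatorname{diag}(\delta^2+\frac12,\frac12,1,\dots,1)$ on an event of probability $e^{-n/4}$, and are exact otherwise. The error never exceeds $1/2$, and $e^{-n/4}\le e^{-nu^2}$ for $u\le1/2$. So Assumption 4 holds with $c_1=c_2=c_3=1$ and $\mathcal E=1/p$.

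On the exceptional event, $\widehat V_1^\#=\pm e_2$ lies at distance $\sqrt2$ from $V_1^\#=\pm e_1$. For $t=1$ and any fixed $c_4$, the right side of (2) tends to 1 as $p\to\infty$. Thus (2) fails with probability $e^{-n/4}$, which exceeds the value $2e^{-n}$ that this triple would allow.

## 6. Discussion

Both guarantees come from one fact: the estimated frame has a small population objective value. The objective controls the distance to a fixed subspace, which gives Theorem 1. It also controls the weight on each coordinate outside $\mathcal J$, which gives Theorem 2.

Like the original theorems, ours concern global minimizers and a correctly specified dimension. We do not address the convergence of manifold gradient descent, or the supplementary result of SMZL on exact recovery under a further assumption. The proofs use optimality of the estimator only through $\widehat F(\widehat V_s^\#)\le\widehat F(V_{J,1})$. It would therefore suffice to show that a numerical method reaches this value.

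## A. Proofs of the Results in Section 4

We first rewrite the assumptions as inequalities. We then bound the objective from above and from below, and deduce the two theorems. We abbreviate $\widehat V=\widehat V_s^\#$ and $V^\#=V_s^\#$.

### A.1. Normalized Assumptions

Multiplying all $\Sigma^{(k)}$ and $\widehat\Sigma^{(k)}$ by the same positive number preserves the assumptions and the minimizers. We may therefore suppose that $\max_k\|\Sigma^{(k)}\|_2=1$. With $\delta=p^{-\beta/4}$, this gives $A_p\sim1$ and $a_p\sim\delta^2$. Define the orthogonal projections

$$
P_k=V_{J,k}V_{J,k}^\top,\qquad Q_k=V_{I,k}V_{I,k}^\top,\qquad N_k=I-P_k-Q_k.
$$

By Assumptions 1–3, there are universal constants $C\ge s$ and $p_0$ such that, for all $p\ge p_0$ and $k\in[K]$,

$$
C^{-1}N_k\preceq\Sigma^{(k)}\preceq C\delta^2I+N_k, \tag{3}
$$

$$
\|P_k-P_1\|_F\le C\delta,\qquad \min_\ell\|V_{I,1}^\top V_{I,\ell}\|_F\le C\varepsilon_p, \tag{4}
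$$

$$
\|\Theta^{(k)}\|_2\le C\delta^{-2},\qquad \big(\tau_p^{(k)}\big)^{-1/2}\le C\delta^2. \tag{5}
$$

Here (3) holds because the eigenvalues of $\Sigma^{(k)}$ lie in $[C^{-1},1]$ on the range of $N_k$, and in $(0,C\delta^2]$ on its kernel.

We assume $p\ge p_0$ from now on. For $p<p_0$, both theorems hold trivially after enlarging $c_4$ and $c_5$, since $d_F\le\sqrt{2s}$, $\widehat\omega\le1$ and $\delta\ge p_0^{-1/4}$.

Finally, let $\eta=\max_k\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_2$. For any triple valid in Assumption 4, a union bound gives

$$
\mathbb P\{\eta\le c_1(\mathcal E+u)\}\ge1-Kc_2e^{-c_3n\min\{u,u^2\}} \tag{6}
$$

for all $u>0$. The case $u=0$ follows by taking a limit.

### A.2. Two Bounds on the Objective Function

The first lemma shows that the estimator has a small population objective value.

**Lemma 1.** *We have $F(V^\#)\le F(\widehat V)\le2C^2(\delta^2+\eta)$.*

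*Proof.* The first inequality is the definition of $V^\#$. For the second, take $U=V_{J,1}$. Since $N_k\preceq I-P_k$, relations (3), (1) and (4) give, for every $k$,

$$
\operatorname{tr}(U^\top\Sigma^{(k)}U)\le Cs\delta^2+\tfrac12\|P_1-P_k\|_F^2\le2C^2\delta^2.
$$

Replacing $\Sigma^{(k)}$ by $\widehat\Sigma^{(k)}$ changes the trace at any $s$-frame by at most $s\eta$, so $|\widehat F-F|\le s\eta$. Therefore

$$
F(\widehat V)\le\widehat F(\widehat V)+s\eta\le\widehat F(U)+s\eta\le F(U)+2s\eta\le2C^2(\delta^2+\eta).\qquad\square
$$

The second lemma shows that all frames with a small objective value lie near one subspace.

**Lemma 2.** *If $C(\delta+\varepsilon_p)\le1/2$, there is an $s$-frame $W$ such that $d_F^2(V,W)\le8C\,F(V)$ for every $s$-frame $V$.*

*Proof.* Let $\ell$ attain the minimum in (4), and set $M=\Sigma^{(1)}+\Sigma^{(\ell)}$. With $B=[V_{I,1},V_{I,\ell}]$, we have $Q_1+Q_\ell=BB^\top$. The matrix $B^\top B$ has identity diagonal blocks and off-diagonal block $V_{I,1}^\top V_{I,\ell}$. Hence

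$$
\|Q_1+Q_\ell\|_2=\|B^\top B\|_2\le1+C\varepsilon_p.
$$

For a unit vector $x$ with $P_1x=0$, relations (3) and (4) now give

$$
\begin{aligned}
C\,x^\top Mx&\ge x^\top(N_1+N_\ell)x\\
&=2-x^\top(P_\ell-P_1)x-x^\top(Q_1+Q_\ell)x\\
&\ge1-C\delta-C\varepsilon_p\ \ge\ \tfrac12.
\end{aligned}
$$

The kernel of $P_1$ has codimension $s$, so it contains a unit vector of every $(s+1)$-dimensional subspace. Thus at most $s$ eigenvalues of $M$ are below $1/(2C)$.

Let $W$ consist of orthonormal eigenvectors for the $s$ smallest eigenvalues of $M$. Since $M\succeq0$, we obtain $I-WW^\top\preceq2CM$. By (1),

$$
d_F^2(V,W)\le4C\operatorname{tr}(V^\top MV)\le8C\,F(V).\qquad\square
$$

### A.3. Convergence of the Minimax Eigenspace

*Proof of Theorem 1.* Put $D=8C^{3/2}$ and $c_4=D+1$. Start from any triple $(c_0,c_2,c_3)$ valid in Assumption 4, and set $c_1=D^2c_0$. Since $c_1\ge c_0$, the triple $(c_1,c_2,c_3)$ is also valid.

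Suppose that $C(\delta+\varepsilon_p)\le1/2$, as is the case for all large $p$. The two lemmas give

$$
d_F(\widehat V,V^\#)\le d_F(\widehat V,W)+d_F(V^\#,W)\le2\sqrt{8C\,F(\widehat V)}\le D\sqrt{\delta^2+\eta}.
$$

Apply (6) to the triple $(c_0,c_2,c_3)$ with $u=t^2/c_1$. With the probability stated in the theorem, $D^2\eta\le c_1\mathcal E+t^2$, and then

$$
d_F(\widehat V,V^\#)\le D\delta+\sqrt{c_1\mathcal E}+t.
$$

This proves (2) without the term $\varepsilon_p$.

If instead $C(\delta+\varepsilon_p)>1/2$, then $D\max\{\delta,\varepsilon_p\}>2\sqrt C>\sqrt{2s}$, and (2) follows from (1). $\square$

### A.4. Absence of False Inclusions

*Proof of Theorem 2.* Let $i\notin\mathcal J$, and choose $k$ with $i\notin\mathcal H^k$. Every hub column of $\Theta^{(k)}$ has norm at most $\|\Theta^{(k)}\|_2$. The definition of the separation rate and (5) therefore give

$$
\Theta^{(k)}_{ii}\le\|\Theta^{(k)}_{\cdot i}\|_2\le\big(\tau_p^{(k)}\big)^{-1/2}\|\Theta^{(k)}\|_2\le C^2.
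$$

For any $v\in\mathbb R^p$, the Cauchy–Schwarz inequality yields

$$
v_i^2=\big\langle(\Theta^{(k)})^{1/2}e_i,\,(\Sigma^{(k)})^{1/2}v\big\rangle^2\le\Theta^{(k)}_{ii}\,v^\top\Sigma^{(k)}v.
$$

Summing over the columns of $\widehat V$ and applying Lemma 1, we get

$$
\widehat\omega(i)\le C^2F(\widehat V)\le2C^4(\delta^2+\eta).
$$

By (6) with $u=\mathcal E$, we have $\eta\le2c_1\mathcal E$ with the stated probability. Take $c_5=7C^4$. On this event, $\widehat\omega(i)\le6C^4m^2<c_5m^2$ for all $i\notin\mathcal J$. Since $\widehat\omega(i)\le1$, we also have $\widehat\omega(i)\le\sqrt{\widehat\omega(i)}<c_5m$. Hence $\widehat\omega(i)<\kappa$ for every $i\notin\mathcal J$, which means that $\widehat{\mathcal J}(\kappa)\subseteq\mathcal J$. $\square$
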